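# Band-limited interpolation by multipole methods with few passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many sequential passes are needed for fast interpolation of a band-limited periodic function from $N$ uniform samples to $O(N)$ non-uniform points. For arbitrary points, three passes achieve maximum error $\epsilon$ at cost $O(N(\log\epsilon^{-1}+\log\log N))$. For well-spread points and fixed small $\epsilon$, we find the least cost of a linear algorithm with $d$ passes, up to constants, for every $d\ne2$. For $d\ge4$ it is $N\mu_{\lfloor d/2\rfloor}(N)$ for the maximum error and $N\mu_{\lceil d/2\rceil}(N)$ for the mean error, where $\mu_2=\log^*,\mu_3,\dots$ is the inverse Ackermann hierarchy. Arithmetic is exact, and precomputation is not counted.

## 1 Introduction

A non-uniform Fourier transform can be split into an FFT and an interpolation with a cotangent kernel. Dutt & Rokhlin [2] performed the interpolation by the Fast Multipole Method (FMM) [3]. Gumerov & Duraiswami [1] bounded its maximum error and optimized the depth of the tree. They obtained the cost $O(N(\log N+\log\epsilon^{-1}))$, and remarked that the method can be parallelized. Their best tree has $\log_2N-5$ levels, which must be traversed one after another, upward and then downward. It is natural to ask how much of this sequential structure the problem requires.

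Hierarchical matrices [4] need only two passes, at a cost of order at least $N\log N$. Variable-order expansions [5] reach linear cost, and algebraic methods [6] improve the dependence on $\epsilon$, but both keep a growing number of passes. For *exact* multiplication by a Cauchy matrix, lower bounds follow from the theory of superconcentrators [7–10]. They are of order $N\log\log N$ for three passes and $N\mu_{\lfloor d/2\rfloor}(N)$ for fixed $d\ge4$. Similar hierarchies govern prefix sums [11] and good codes [12, 13]. The superconcentrator argument uses the non-vanishing of all minors, which an approximation need not preserve.

Here we determine the trade-off for approximate interpolation. In the maximum error used in [1], the bounds for exact computation persist at constant accuracy, and they are attained. In the mean error they fail for odd $d$: averaging saves exactly one pass when $d\ge3$. Our recursion over scales and our elimination of passes follow the pattern of [8–11]. The new ingredients are a three-pass scheme in which the costs of accuracy and size add, and lower bounds that tolerate constant error. We have not found these results in the literature.

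## 2 Formulation & Solution

Let $N\ge4$ be a power of two. A function $f(x)=\sum_{n=0}^{N-1}\hat f_ne^{inx}$ is given by its samples $f_k=f(2\pi k/N)$. It is required at $M\le2N$ targets $y_j=2\pi t_j/N$, where $t_j\in[0,N)$. As in [1, 2], $f(y_j)=\sum_kK_{jk}f_k$, with

$$K_{jk}=F_jT_{jk},\qquad F_j=\frac{e^{2\pi it_j}-1}{2\pi i},\qquad T_{jk}=G_N(t_j-k),\qquad G_N(z)=\frac\pi N\Big(\cot\frac{\pi z}N-i\Big).$$

When $t_j=k$, the entry $K_{jk}$ is defined by continuity. Note that $|F_j|=|\sin\pi t_j|/\pi$.

An *algorithm* is a linear circuit. This is an acyclic directed graph in which each vertex other than an input forms a linear combination of its predecessors. Inputs have no incoming wires, outputs have no outgoing wires, and the other vertices are *gates*. The graph and its complex coefficients may depend on the targets, but not on the data.

The *cost* is the number of wires. The algorithm has $d$ *passes* if every path from an input to an output has at most $d$ wires. For example, a product of $d$ sparse matrices is a $d$-pass algorithm. When algorithms are added, their costs add and the number of passes does not increase.

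For an error matrix $E$ we define the maximum and mean errors

$$\|E\|_{\max}=\max_{|f_k|\le1}\max_j|(Ef)_j|,\qquad \|E\|_{\rm av}=\max_{|f_k|\le1}\frac1N\sum_j|(Ef)_j|.$$

The first is the largest absolute row sum. We also use the spectral norm $\|E\|_2$ and the *mass* $|E|_1=\sum|E_{jk}|$. We have $\|E\|_{\rm av}\le2\min(\|E\|_{\max},\|E\|_2)$. Let $W_d^{\max}$ and $W_d^{\rm av}$ be the least costs of $d$-pass algorithms for $K$ with error at most $\epsilon$.

Logarithms are binary, and $C,c$ denote positive absolute constants. Put

$$A_1(n)=2^n,\qquad A_{r+1}(0)=1,\qquad A_{r+1}(n+1)=A_r(A_{r+1}(n)),\qquad \mu_r(N)=\min\{n:A_r(n)\ge N\}.$$

Then $\mu_1=\lceil\log\rceil$ and $\mu_2=\log^*$. By induction, $A_r$ is increasing, its values are powers of two, and $A_r(n)\ge2^n$. For $r\ge2$ this gives $A_r(n+1)\ge A_r(n)^2$. Hence

$$A_r(n)^{16}\le A_r(16n)\qquad(r,n\ge1).\tag{1}$$

We consider two problems: i) to construct cheap algorithms with $d$ passes, and ii) to show that there are no cheaper ones. The intervals $[k,k+1)$ are called *cells*.

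**Theorem 1.** *For arbitrary targets and $0<\epsilon\le1/2$, with absolute constants,*

$$\begin{aligned}
W_3^{\max}&=O\big(N(\log\epsilon^{-1}+\log\log N)\big),\\
W_d^{\max}&=O\big(N(\log\epsilon^{-1}+\mu_{\lfloor d/2\rfloor}(N))\big),&&d\ge4,\\
W_d^{\rm av}&=O\big(N(\log\epsilon^{-1}+\mu_{\lceil d/2\rceil}(N))\big),&&d\ge3.
\end{aligned}$$

*If each cell contains at most two targets, the last bound also holds for the spectral norm.*

A lower bound needs a hypothesis, since targets on the grid cost almost nothing. We call the targets *$\gamma$-spread* if at least $\gamma N$ cells contain a target with $|\sin\pi t_j|\ge\gamma$. The cell midpoints are $\frac13$-spread. So are the $N$ uniformly random targets used in [1], with probability tending to one.

**Theorem 2.** *For each $\gamma\in(0,1)$ there is $\epsilon_\gamma>0$ such that, for $\gamma$-spread targets and $0<\epsilon\le\epsilon_\gamma$, the least costs have the following orders.*

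| Passes | $W_d^{\max}/N$ | $W_d^{\rm av}/N$ |
|---|---|---|
| $1$ | $N$ | $\log^2N$ |
| $2$ | between $\log N$ and $\log N\log\log N$ | between $\log\log N$ and $\log N\log\log N$ |
| $3$ | $\log\log N$ | $\log^*N$ |
| $d\ge4$ | $\mu_{\lfloor d/2\rfloor}(N)$ | $\mu_{\lceil d/2\rceil}(N)$ |

*The constants in the lower bounds depend only on $\gamma$, and those in the upper bounds only on $\epsilon$. In particular, $d$ may grow with $N$. If each cell contains at most two targets, the last column also holds for the spectral norm.*

In the rest of this section, statements about the spectral norm assume at most two targets per cell.

### 2.1 Multilevel FMM

**Space Partitioning:** For a power of two $s$, divide the circle $[0,N)$ into boxes $[ls,(l+1)s)$. A target and a source $k$ are *$s$-near* if their boxes are equal or cyclically adjacent. For $s\ge N$ all pairs are $s$-near. An $s$-near pair is also $2s$-near.

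For powers of two $a<\rho$, the *band* $T[a,\rho]$ keeps the entries of $T$ that are $\rho$-near but not $a$-near, and is zero elsewhere. Consecutive bands add. Apart from at most three entries per row, which we compute directly, $K$ equals $\operatorname{diag}(F_j)\,T[1,N]$. Since $|F_j|\le1$, it suffices to approximate bands.

The kernel is $N$-periodic and satisfies

$$G_N(bz)=b^{-1}G_{N/b}(z),\qquad |G_N(z)|\le C/|z|\quad(z\in\mathbb C,\ 0<|z|\le3N/4).\tag{2}$$

The inequality holds because $zG_1(z)$ is analytic in the unit disk. Consequently, the absolute row sums of $T[a,\rho]$ are at most $C\log\rho$. With at most two targets per cell, so are the column sums.

### 2.2 Kernel Expansions

**Lemma 1.** *Let $b\le a/4$ be a power of two, and let $q\ge1$. In all three norms, $T[a,\rho]$ can be applied with error $O((2b/a)^q)$, either in three passes at cost $O(N(q+q^2\rho/b^2))$ or in two passes at cost $O(Nq\rho/b)$.*

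*Proof.* The band is a union of pairs of boxes of size $b$, and each box has at most $3\rho/b$ partners. For one such pair, let $z$ be the difference of the centers, reduced modulo $N$ so that $a\le|z|\le N/2$. Then $t_j-k\equiv z+\xi-\zeta$, where the offsets $\xi,\zeta$ from the centers have modulus at most $b/2$.

Replace $G_N$ by its first $q$ Taylor terms at $z$. Cauchy's estimate on the disk of radius $|z|/2$, together with (2), bounds the remainder by

$$C|z|^{-1}(2b/|z|)^q\le C(2b/a)^q\,a/z^2.$$

The sum along a row is $O((2b/a)^q)$. With at most two targets per cell the same holds along a column, and Schur's test then bounds the spectral norm.

The Taylor polynomial has degree less than $q$ in each of $\xi$ and $\zeta$. The first pass forms the $q$ moments $\sum f_k\zeta^n$ of each box. The second converts them into local polynomials, using $q^2$ wires per pair of boxes. The third evaluates these polynomials at the targets. Alternatively, each target can read the moments of its partner boxes directly. ∎

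Apply the two-pass version to each band $T[s,2s]$ with $s\ge4$, taking $b=s/4$ and $q=O(\log(\epsilon^{-1}\log\rho))$. Compute the $4$-near entries directly. This is the usual hierarchical-matrix algorithm. It applies $T[a,\rho]$ with error $\epsilon$ at cost

$$O\big(N\log\rho\cdot\log(\epsilon^{-1}\log\rho)\big).\tag{3}$$

### 2.3 Truncation Errors

With a third pass we can use boxes that are much smaller than their separation. The truncation number can then decrease from one band to the next.

**Lemma 2.** *In all three norms, $T[a,\rho]$ can be applied with error $\epsilon$ in three passes at cost $O(N(\log\epsilon^{-1}+\log\log\rho))$.*

*Proof.* Let $p$ be the least power of two exceeding $\log\epsilon^{-1}+C$. Put $n_0=1$, $n_{i+1}=\lceil3n_i/2\rceil$, and

$$a_i=2p\,2^{4n_i},\qquad b_i=p\,2^{3n_i},\qquad q_i=\lceil p/n_i\rceil+1.$$

Compute the $a_0$-near entries directly, at cost $O(Np)$. To the part of the band lying in $T[a_i,a_{i+1}]$, apply Lemma 1 with $b_i$ and $q_i$.

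Since $a_{i+1}\le8b_i^2/p$ and $q_i\le2p$, this part costs $O(Nq_i)$. Its error is $O(2^{-n_iq_i})=O(2^{-p-n_i})$, so the total error is $O(2^{-p})$. There are $O(1+\log\log\rho)$ parts, and $\sum1/n_i\le3$. Hence $\sum q_i=O(p+\log\log\rho)$. ∎

For the mean and spectral errors, a single pass is already effective. We use entrywise sampling, as in [14, 15].

**Lemma 3.** *In the mean and spectral norms, $T[a,\rho]$ can be applied with error $\epsilon$ in one pass at cost $O(N\epsilon^{-2}\log^2\rho)$.*

*Proof.* We may assume $\rho\le N$. Let $P$ be the real or the imaginary part of the band. Put $\Lambda=C\log\rho$ and $h=\epsilon^2/(C'\Lambda)$, where $C'$ is a large constant.

Keep each nonzero entry $P_{jk}$ independently with probability $\min(1,|P_{jk}|/h)$, and divide it by that probability. The expected number of entries kept is at most $2N\Lambda/h$. The errors $Z_{jk}$ are independent, centered and bounded by $h$, and their variances are at most $h|P_{jk}|$.

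Fix signs $\sigma_j,\sigma'_k$. By Bernstein's inequality, $\sum\sigma_j\sigma'_kZ_{jk}$ exceeds $\epsilon N/4$ with probability at most $e^{-cC'N}$. There are at most $2^{3N}$ choices of signs. Splitting the data into real and imaginary parts, we obtain $\|Z\|_{\rm av}\le\epsilon/2$ with probability at least $3/4$. Markov's inequality controls the cost.

For the spectral norm we use the following bound [16, Corollary 3.6, after symmetrization]. Suppose an $m\times n$ matrix $Z$ has independent centered entries bounded by $h$, whose variances sum to at most $\sigma^2$ in every row and column. Then

$$\mathbb E\|Z\|_2\le C\big(\sigma+h\sqrt{\log(m+n)}\big).$$

Cut $P$ into blocks along the boxes of size $\rho$. Each block has $m+n\le3\rho$ and $\sigma^2\le h\Lambda$, so its expected error is $O(\epsilon/\sqrt{C'})$. In each block choose an outcome whose error and cost are at most three times their expectations. Every block row and block column has at most three nonzero blocks, and the claim follows. ∎

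### 2.4 Complexity and Optimizations

**Lemma 4.** *Fix one of the three norms, and let $\Gamma\ge2$. Suppose that, for all problem sizes, targets and $\epsilon\le1/2$, every band has a $d$-pass algorithm with error $\epsilon$ and cost at most $\Gamma N\epsilon^{-2}\mu_r(\rho)^2$. Then every band has a $(d+2)$-pass algorithm with error $\epsilon$ and cost at most*

$$CN\big(\log(\Gamma/\epsilon)+\mu_{r+1}(\rho)\big).\tag{4}$$

*Proof.* Let $\beta_0$ be the least power of two exceeding $C\Gamma/\epsilon$, and put $\beta_{i+1}=A_r(\beta_i)$. Lemma 2 handles the $\beta_0^{16}$-near entries with error $\epsilon/2$, at cost $O(N\log(\Gamma/\epsilon))$. Split the remainder at the scales $\beta_i^{16}$. Since $\beta_i\ge A_{r+1}(i)$, there are at most $\mu_{r+1}(\rho)$ nonempty parts.

Consider a nonempty part $T[a',\rho']$ with $\beta_i^{16}\le a'<\rho'\le\beta_{i+1}^{16}$, and put $b=\beta_i^8$. Divide the targets in each box of size $b$ into as few groups of at most $2b$ as possible. There are at most $M/(2b)+N/b\le2N/b$ groups. Regard a group in box $l$ as one target at position $l$, in a coarse problem of size $N/b$ with matrix $T'$. We perform three steps:

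1. Average the data over each box.
2. Apply $T'[a'/b,\rho'/b]$ in $d$ passes, with error $1/\beta_i$.
3. Copy each result to the targets of its group.

If step 2 were exact, (2) shows that this would be the approximation of Lemma 1 with $q=1$, whose error is $O(1/b)$.

The error of step 2 is amplified by a factor of at most $2$. For the maximum and mean errors, this holds because averages of bounded data are bounded and each result is copied at most $2b$ times. For the spectral norm, steps 1 and 3 have norms at most $b^{-1/2}$ and $(2b)^{1/2}$, and each coarse cell contains at most one target.

The errors of all these parts thus sum to $O(1/\beta_0)$, which is at most $\epsilon/2$. By (1), $\mu_r(\rho'/b)\le16\beta_i$. The cost of one part is therefore at most

$$3N+\Gamma\,\frac N{\beta_i^8}\,\beta_i^2\,(16\beta_i)^2\le259N.\qquad∎$$

The hypothesis of Lemma 4 holds for $r=1$ and a sufficiently large absolute $\Gamma$. For the maximum error take $d=2$ and use (3). For the other norms take $d=1$ and use Lemma 3. Enlarge $\Gamma$ so that

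$$C(\log(\Gamma/\epsilon)+\mu)\le\Gamma\epsilon^{-2}\mu^2\qquad\text{for all }\mu\ge1,\ \epsilon\le1/2.$$

Then (4) implies the hypothesis for $r+1$ with the same $\Gamma$. By induction, for every $r\ge2$ the cost $O(N(\log\epsilon^{-1}+\mu_r(N)))$ is achieved with $2r$ passes for the maximum error, and with $2r-1$ passes for the other norms.

Together with Lemma 2, this proves Theorem 1. Lemma 3, the bound (3) and direct summation supply the remaining upper bounds of Theorem 2.

## 3 Study of lower bounds

It suffices to treat the maximum and mean errors, since $\|E\|_{\rm av}\le2\|E\|_2$. We call these the *maximum case* and the *mean case*. A *line* is a row or a column.

### 3.1 Error analysis

Keep one target with $|\sin\pi t_j|\ge\gamma$ in each of at least $\gamma N$ cells, and label it by $j=\lfloor t_j\rfloor$. Dividing the outputs by $F_j$ gives an algorithm for these rows of $T$. Its matrix is $T-E$, where $E$ has norm at most $\pi\epsilon/\gamma$.

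The large sieve [17] states that

$$\sum_j|f(y_j)|^2\le(N+\Delta^{-1})\sum_n|\hat f_n|^2$$

if the points $y_j/2\pi$ are $\Delta$-separated modulo one. Applying it separately to even and odd $j$, with $\Delta=1/N$, gives $\|T\|_2\le2\pi/\gamma$ on our rows.

Grothendieck's factorization theorem [18] provides probability vectors $\omega,\omega'$ such that, for all $g$ and $f$,

$$\Big|\sum E_{jk}g_jf_k\Big|\le2N\|E\|_{\rm av}\Big(\sum\omega_j|g_j|^2\Big)^{1/2}\Big(\sum\omega'_k|f_k|^2\Big)^{1/2}.$$

Delete the lines whose weight exceeds $8/(\gamma N)$. There are at most $\gamma N/4$ of them, and the remaining matrix has spectral norm at most $16\|E\|_{\rm av}/\gamma$. If $\epsilon_\gamma$ is small enough, we may therefore assume

$$\|E\|_2\le\delta:=\gamma/100,\qquad\|T-E\|_2\le B:=7/\gamma,\qquad\text{and, in the maximum case, }\|E\|_{\max}\le\delta.\tag{5}$$

We shall delete further lines, but never more than $\gamma N/2$ in total. All matrices are restricted to the surviving lines, so (5) remains true.

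For a power of two $s\le N/12$, let $Q_s$ be the set of surviving pairs with

$$\lfloor j/s\rfloor-\lfloor k/s\rfloor\equiv2\pmod{N/s}.$$

For such a pair, $t_j-k$ lies in $(s,3s)$ modulo $N$. In particular, $Q_1,Q_4,Q_{16},\dots$ are disjoint. We have $\cot x\ge1/(2x)$ on $(0,\pi/4]$, and deleting a line removes at most $s$ pairs. Thus

$$\gamma Ns/2\le|Q_s|\le Ns,\qquad \operatorname{Re}T_{jk}\ge\frac1{6s}\quad\text{on }Q_s.\tag{6}$$

The set $Q_s$ consists of $N/s$ blocks of size at most $s\times s$, so $|\sum_{Q_s}E_{jk}|\le\delta N$. It follows that

$$\operatorname{Re}\sum_{Q_s}(T-E)_{jk}\ge\gamma N/14.\tag{7}$$

So every scale carries mass of order $N$. The next lemma shows that a term of low rank cannot supply this mass at small scales, however large its entries are.

**Lemma 5.** *Let $m\ge2$ and $N\ge m^6$. Suppose that $T-E=S+R$, where $\operatorname{rank}R\le N/m^6$ and $S$ is supported in a set $H$ with at most $m$ pairs on each line. After deleting at most $N/m$ more lines:*

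*(a) the restriction of $S$ to any rectangle $Y\times X\subseteq H$ has spectral norm at most $B$;*

*(b) $\sum_{Q_s}|R_{jk}|\le2BN/m$ for $s\le m^2$.*

*Proof.* Call a rectangle in $H$ *bad* if $S$ has norm greater than $B$ on it. Choose a maximal family of bad rectangles such that no pair of $H$ joins a row of one member to a column of another. Suppose it has $n$ members.

The members span a block diagonal submatrix of $S$, which has at least $n$ singular values greater than $B$. Since $\|S+R\|_2\le B$, we have $n\le\operatorname{rank}R$.

Delete all lines joined by $H$ to a line of the family. Their number is at most $2m^2n\le N/m$. By maximality no bad rectangle survives, which proves (a).

In particular, the entries of $S$ are now bounded by $B$. Hence $\|S\|_2\le Bm$ and $\|R\|_2\le2Bm$. The rank bound gives $\|R\|_F\le2B\sqrt N/m^2$ in the Frobenius norm. Part (b) follows by Cauchy–Schwarz, since $|Q_s|\le Nm^2$. ∎

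The following estimate limits the mass that two passes can produce. Its proof adapts the random colouring that is used for depth-two superconcentrators in [19].

**Lemma 6.** *Let $S=\sum_v\phi_v\psi_v^{\mathsf T}$ have at most $N$ rows and $N$ columns, and let $Y_v,X_v$ be the supports of $\phi_v,\psi_v$. Suppose that every line belongs to at most $w$ supports, and that $S$ has spectral norm at most $B$ on each $Y_v\times X_v$. Then $|S|_1\le16^wBN$.*

*Proof.* Put $V(j)=\{v:j\in Y_v\}$ and $V'(k)=\{v:k\in X_v\}$. Colour the indices $v$ red or blue, independently and uniformly. For a nonempty set $U$ of indices, define

$$Y_U=\{j:U\subseteq V(j),\ V(j)\setminus U\text{ is all red}\},\qquad X_U=\{k:U\subseteq V'(k),\ V'(k)\setminus U\text{ is all blue}\}.$$

Only the terms $v\in U$ contribute on $Y_U\times X_U$. There $S$ has rank at most $w$ and norm at most $B$, so its mass is at most $B\sqrt w\,(|Y_U|+|X_U|)/2$. A line belongs to at most $2^w$ of these sets. The masses of all the rectangles therefore sum to at most $2^w\sqrt w\,BN$.

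A nonzero entry $(j,k)$ lies in the rectangle of $U=V(j)\cap V'(k)$ with probability at least $4^{-w}$. Taking expectations gives $|S|_1\le8^w\sqrt w\,BN$. ∎

### 3.2 Elimination of passes

The induction requires a statement that allows deleted lines and a free term of low rank. Fix an integer $u_0\ge4/\gamma$, sufficiently large in terms of $\gamma$.

We say that a function $\tau$ *excludes $d$ passes* if there is no representation $T-E=\widetilde T+R$, with $E$ satisfying (5), for which some integer $u\ge u_0$ and some $\theta\in[1/u,\gamma/4]$ satisfy all of the following:

- At most $(\gamma/2-\theta)N$ lines have been deleted.
- $\widetilde T$ has a $d$-pass algorithm of cost at most $\theta uN$.
- $N\ge\tau(u)$ and $\operatorname{rank}R\le N/\tau(u)$.

If $\tau$ excludes $d$ passes, so does any larger function.

**Lemma 7.** *In the maximum case, $(4u)^6$ excludes one pass. In the mean case, $2^{2^{65u}}$ excludes two passes.*

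*Proof.* In the maximum case put $m=4u$. Delete the lines in which $\widetilde T$ has more than $m$ nonzero entries; there are at most $\theta N/2$. Apply Lemma 5 with $S=\widetilde T$ and $H$ its support. This deletes at most $N/m\le\theta N/4$ more lines.

Choose a power of two $s\in(m^2/2,m^2]$. By (6),

$$|Q_s\setminus H|\ge\gamma Ns/2-mN\ge\gamma Ns/4.$$

On this set $T=E+R$. Summing moduli gives $\gamma N/24\le\delta N+2BN/m$, which is false for large $u_0$.

In the mean case, insert a gate into every wire that runs directly from an input to an output. Then $\widetilde T=\sum_v\phi_v\psi_v^{\mathsf T}$, with one term per gate. The sizes $|v|=|Y_v|+|X_v|$ sum to at most $2\theta uN$. Delete the lines belonging to more than $8u$ supports; there are at most $\theta N/4$.

Put $D_0=2^{2^{33u}}$ and $D_{i+1}=D_i^{13}$, so that $D_{8u}\le2^{2^{65u}}$. For some $i<8u$, the gates with $D_i<|v|\le D_{i+1}$ have total size at most $\theta N/4$. Delete the lines in their supports. Move the gates with $|v|>D_{i+1}$ into $R$. With $m=D_i^2$, the rank is now at most

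$$(2u+1)N/D_i^{13}\le N/m^6.$$

Let $S$ be the sum of the remaining terms, and let $H$ be the union of their rectangles $Y_v\times X_v$. Each line contains at most $8uD_i\le m$ pairs of $H$. Apply Lemma 5, deleting at most $\theta N/4$ more lines.

By (7) and part (b) of that lemma, $S$ has mass at least $\gamma N/20$ on each $Q_s$ with $s\le m^2$. At least $\log m$ of these sets are disjoint. By part (a), Lemma 6 applies with $w=8u$. Thus

$$\frac\gamma{20}\,2^{33u}\le\frac\gamma{20}\log m\le2^{32u}B,$$

which is false for large $u_0$. ∎

**Lemma 8.** *Suppose that $\tau$ excludes $d\ge1$ passes. For each $u\ge u_0$, let $1\le D_0\le\dots\le D_{2u}$ be integers with*

$$D_{i+1}\ge2u\,\tau(2uD_i^2).$$

*Then the function $u\mapsto D_{2u}$ excludes $d+2$ passes.*

*Proof.* Take a representation with $d+2$ passes, and discard the gates that lie on no path from an input to an output. The *level* of a gate is the length of the longest path from an input to it. Gates of level $1$ read only inputs, and gates of level $d+1$ feed only outputs. For a gate at either of these levels, let its *size* be the number of those inputs or outputs.

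The sizes sum to at most $\theta uN$. So for some $i<2u$, the gates with size in $(D_i,D_{i+1}]$ have total size at most $\theta N/2$. Delete the inputs or outputs counted in their sizes. These gates then have no effect and can be dropped.

At most $uN/D_{i+1}$ gates have larger size. Removing a gate changes the computed matrix by rank at most one, so we remove them and absorb the change into $R$. With $u'=2uD_i^2$, the new rank is at most

$$2uN/D_{i+1}\le N/\tau(u').$$

Eliminate the remaining gates of levels $1$ and $d+1$ by substitution. A wire leaving a gate of level $1$ is replaced by wires leaving its inputs. A wire entering a gate of level $d+1$ is replaced by wires entering its outputs. Each wire produces at most $D_i^2$ new wires.

Only the levels $2,\dots,d$ remain, so the new algorithm has $d$ passes. Put $\theta'=\theta/2$. The cost is at most $\theta'u'N$, and at most $(\gamma/2-\theta')N$ lines have been deleted. Also $\theta'u'\ge1$ and $N\ge D_{2u}\ge\tau(u')$. This contradicts the assumption on $\tau$. ∎

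In the maximum case, apply Lemma 8 with $\tau(u)=(4u)^6$ and $D_i=(8u)^{19^i}$. Here $D_{2u}\le2^{2^{65u}}$. Thus $A_1(A_1(65u))$ excludes three passes in the maximum case, and by Lemma 7 it excludes two in the mean case.

Now suppose that $A_r(A_r(65u))$ excludes $d$ passes. Take $D_i=A_{r+1}(u+4i)$, so that $D_i\ge2^u\ge130u$. Write $A_r^{(n)}$ for the $n$-fold iterate. Using $x^3\le A_r(x)$ for $x\ge10$, we get

$$2u\,A_r^{(2)}(130uD_i^2)\le2u\,A_r^{(2)}(D_i^3)\le2u\,A_r^{(3)}(D_i)\le A_r^{(4)}(D_i)=D_{i+1}.$$

By Lemma 8, $A_{r+1}(9u)$ excludes $d+2$ passes, and so does the larger function $A_{r+1}(A_{r+1}(65u))$. Induction gives, for all $r\ge2$,

$$A_r(9u)\text{ excludes }2r+1\text{ passes in the maximum case, and }2r\text{ in the mean case.}\tag{8}$$

### 3.3 Speed of Computations

Consider an algorithm of cost $W$, after the reductions of Section 3.1. At least $3\gamma N/4$ diagonal pairs survive, and on them $|T_{jj}|\ge1>\delta$. Each of their outputs must receive a wire, so $W\ge3\gamma N/4$. This also covers all bounded values of $N$ in what follows.

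**Three or more passes:** Take $R=0$, $\theta=\gamma/4$ and

$$u=\max\big(u_0,\lceil4W/(\gamma N)\rceil\big)=O_\gamma(W/N).$$

If $\tau$ excludes the number of passes used, then $N<\tau(u)$. By (8), $\mu_r(N)\le9u$, where $r=\lfloor d/2\rfloor$ for $d\ge4$ in the maximum case, and $r=\lceil d/2\rceil$ for $d\ge3$ in the mean case. For three passes in the maximum case, and for two in the mean case, we obtain $\log\log N\le65u$.

**One pass:** In the maximum case take $s=N/16$. By (5) and (6), $T-E$ vanishes on at most $6s\delta N$ of the at least $\gamma Ns/2$ pairs of $Q_s$. Hence $W\ge c\gamma N^2$.

In the mean case, sum (7) over $s=1,4,16,\dots$ to obtain

$$c\gamma N\log N\le|T-E|_1\le\sqrt W\,\|T-E\|_F\le B\sqrt{WN}.$$

Hence $W=\Omega_\gamma(N\log^2N)$.

**Two passes, maximum case:** We adapt the sampling argument of [8, 9]. Write $T-E=\sum_v\phi_v\psi_v^{\mathsf T}$ with $\sum|v|\le2W$. Fix a power of two $s\le N/12$, and put $n=N/(4s)$. Choose independent uniform integers $\xi\in[0,4s)$ and $\zeta\in[0,s)$. Sample the rows and columns

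$$j_l=\xi+4sl,\qquad k_l=s(\lfloor j_l/s\rfloor-2)+\zeta\pmod N,\qquad 0\le l<n.$$

A given row is sampled with probability $1/(4s)$. Conditionally on $\xi$, a given column is sampled with probability at most $1/s$. So a term $v$ contributes to the sampled submatrix with probability at most $\min(1,|v|/s)^2$.

Call $l$ *good* if $(j_l,k_l)\in Q_s$ and $\sum_{l'}|E_{j_lk_{l'}}|\le1/(12s)$, the sum being over surviving columns. By (5), (6) and Markov's inequality, the expected number of good indices is at least $(\gamma/2-12\delta)n\ge\gamma n/3$.

Let $Z$ be the square submatrix of $s(T-E)$ on the good indices. Its diagonal entries have real part at least $1/12$. By (2), $s|T_{j_lk_{l'}}|\le C/(1+|l-l'|)$, where the distance is cyclic. The rows of $Z$ thus have bounded Euclidean norm. Since $\operatorname{rank}Z\ge|\operatorname{tr}Z|^2/\|Z\|_F^2$, the rank is at least a constant times the number of good indices. Taking expectations,

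$$\sum_v\min(1,|v|/s)^2\ge c\gamma N/s.$$

Multiply by $s$ and sum over the powers of two $s\le N/12$. The term $v$ contributes at most $4|v|$ in total, so $W\ge c\gamma N\log N$. This completes the proof of Theorem 2.

**Linear cost:** Put $\alpha(N)=\min\{r:A_r(3)\ge N\}$. For $N\ge16$, Theorem 1 gives maximum error $\epsilon$ at cost $O(N\log\epsilon^{-1})$ with $2\alpha(N)$ passes.

Conversely, under the hypotheses of Theorem 2, suppose that $W_d^{\max}\le wN$ for a fixed $w$. Then $N\le A_r(w')$, where $r=\max(2,\lfloor d/2\rfloor)$ and $w'$ depends only on $w$ and $\gamma$. For large $N$ this forces $r$ to be so large that $A_{r+1}(3)\ge w'$. Since $A_{r+2}(2)=4$,

$$N\le A_r(A_{r+1}(3))=A_{r+1}(4)=A_{r+2}(3).$$

Hence $d\ge2\alpha(N)-4$.

## 4 Conclusions

For arbitrary targets, three passes interpolate with maximum error $\epsilon$ at cost $O(N\log\epsilon^{-1})$ whenever $\epsilon\le1/\log N$. In that range the upward and downward traversals of the FMM can be omitted. For spread targets and fixed small $\epsilon$, no bounded number of passes gives linear cost, and $2\alpha(N)+O(1)$ passes are necessary and sufficient in the maximum error. Under the same hypotheses, $d\ge3$ passes for the mean error have the same order of cost as $d+1$ passes for the maximum error.

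We have not determined the exact order for two passes, or the optimal dependence on $\epsilon$. We have also not treated the inverse transform or roundoff, and we make no claim about practical running times.
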